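# Inequalities on few customers nearly close the integrality gap of the Traveling Deliveryman Problem in doubling and minor-free metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Traveling Deliveryman Problem asks for a path from a depot through all customers that minimizes the sum of the arrival times. Méndez-Díaz, Zabala and Lucena formulated it with one flow per customer. We study valid inequalities that involve the flows of at most $r$ customers. For fixed $r$ they are captured by a linear program of polynomial size whose constraints do not depend on the costs. We prove that a constant $r$ brings the integrality gap down to $1+\varepsilon$, provided that the costs form a symmetric metric which has bounded doubling dimension or comes from a graph excluding a fixed minor. This covers trees, planar networks and Euclidean spaces of fixed dimension. The guarantee holds for arbitrary customer weights and, in expectation, for every customer at once. The constant $r$ is very large, but depends only on $\varepsilon$ and on the dimension or the excluded minor.

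*Keywords:* Traveling deliveryman problem; Integer programming; Valid inequalities; Integrality gap

## 1. Introduction

A vehicle leaves a depot and must call on $n$ customers. The Traveling Deliveryman Problem (TDP), also called the Minimum Latency or Traveling Repairman Problem, asks for the visiting order with the least total waiting time.

Formally, take the complete digraph on $V=\{0,1,\dots,n\}$, with depot $0$ and arc costs $c_{ij}\ge0$. A *TDP path* is a Hamiltonian path starting at $0$. It reaches customer $k$ at some time $t_k$. Given weights $m_k\ge 0$, its *latency* is $\sum_k m_kt_k$.

All metrics in this paper are symmetric, and distinct points may be at distance zero. We call $c$ *$h$-geometric* if one of the following holds:

- $c$ is a metric with *doubling constant* at most $h$, that is, every ball is covered by $h$ balls of half its radius;
- $c$ gives the shortest-path distances among some of the vertices of an edge-weighted graph with no $K_h$ minor.

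TDP is NP-hard even on trees [23], and has no approximation scheme in general metrics unless P = NP [5]. Approximation schemes exist for trees, planar graphs and the Euclidean plane [3,24], and for Euclidean spaces of fixed dimension [25]. They rely on dynamic programs built around the geometry of the instance.

Much less is known about Linear Programming (LP) relaxations, on which exact algorithms depend. Friggstad, Salavatipour and Svitkina [12] proved an $O(\log n)$ integrality gap, valid also for asymmetric costs. For metrics, Chakrabarty and Swamy [7] obtained constant gaps, and Post and Swamy [20] obtained $3.03$ for a configuration LP. We know of no polynomial-size relaxation with cost-independent constraints whose gap was shown to be close to $1$, even on trees.

Méndez-Díaz, Zabala and Lucena [19] began the polyhedral study of a formulation with one flow $f^k$ per customer. Their cutting planes involve only a few customers each, yet left an average gap of $1.25\%$ on random Euclidean instances with up to 40 customers. They also suggested that their method loses strength on geometric instances because it ignores the geometry. This raises the question of how far such inequalities can go as $n$ grows.

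In Section 2 we define the *$r$-customer inequalities* in the variables of [19]. They determine a polyhedron $\mathcal R_r$ that depends only on $n$ and $r$, and has an extended formulation of size $O(rn^{r+2})$.

**Theorem 1.** *For every $h$ and $\varepsilon>0$ there is an $r$ with the following property. For all $n$, all $h$-geometric costs $c$, all weights $m\ge0$ and all $f\in\mathcal R_r$, some TDP path satisfies*
$$\sum_k m_kt_k\le(1+\varepsilon)\sum_k m_k\,c\cdot f^k .$$

Since the weights are arbitrary, the minimax theorem gives a guarantee for each customer.

**Corollary 1.** *For such $r$, $c$ and $f$, there is a random TDP path with $\mathbb E\,t_k\le(1+\varepsilon)\,c\cdot f^k$ for every $k$.*

The inequalities are analogues of two classes for the Traveling Salesman Problem: Carr's inequalities with a bounded backbone [6], and the local cuts of Applegate, Bixby, Chvátal and Cook [1]. Our proof borrows spanners and contraction from Klein [16], portals from Arora [2], and randomly shifted phases from Sitters [24]. Its main step is different: it writes an instance as a sum of instances with boundedly many customers, whose optima add up to nearly the original optimum.

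Section 3 approximates geometric costs by graphs whose minimal cuts are small. Section 4 proves the decomposition just described for prize-collecting problems on such graphs. Section 5 deduces Theorem 1, and Section 6 closes with open questions.

## 2. A reinforced formulation for TDP

In [19], the variable $f^k_{ij}$ equals $1$ when arc $(i,j)$ lies on the subpath from the depot to $k$. Hence $t_k=c\cdot f^k$.

Let $U$ be a set of $q\le r$ customers, and give each $k\in U$ its own arc costs $\kappa^k\ge0$. The corresponding *$r$-customer inequality* is
$$\sum_{k\in U}\kappa^k\cdot f^k\ \ge\ \min_{(u_1,\dots,u_q)}\ \sum_{s=1}^{q}\operatorname{dist}_{\kappa^{u_s}+\dots+\kappa^{u_q}}(u_{s-1},u_s). \tag{1}$$
The minimum is over all orders of $U$, with $u_0=0$, and dist is shortest-path distance under the indicated costs. Let $\mathcal R_r$ be the set of vectors $f\ge0$ satisfying all these inequalities.

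**Proposition 1.** *Every TDP path lies in $\mathcal R_r$. A vector $f\ge 0$ lies in $\mathcal R_r$ if and only if the following system is solvable for every $U$ with $|U|\le r$. There are numbers $x_\sigma\ge0$ with sum $1$, indexed by the orders $\sigma=(u_1,\dots,u_q)$ of $U$, and flows $y^{\sigma,s}$ of value $x_\sigma$ from $u_{s-1}$ to $u_s$, such that*
$$f^k\ \ge\ \sum_\sigma\ \sum_{s\le\sigma^{-1}(k)}y^{\sigma,s}\qquad(k\in U). \tag{2}$$

**Proof.** A TDP path satisfies (2), using the order it induces on $U$ and its subpaths. For fixed $U$, the vectors $(f^k)_{k\in U}$ satisfying (2) form an upward closed polyhedron. The minimum of $\sum\kappa^k\cdot f^k$ over it is the right side of (1), so (1) describes that polyhedron. □

Adding the other constraints of [19] can only raise the LP bound, so Theorem 1 also applies to the combined relaxation.

## 3. Graphs that approximate geometric costs

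Graphs are undirected and have positive edge lengths $w$. Parallel edges are allowed and loops are discarded. We write $w(G)$ for the total length and $d_G$ for the shortest-path metric. "Bounded" always means bounded in terms of the fixed parameters, independently of the instance.

A *bond* is a minimal nonempty edge cut. Let $\mathcal G_b$ be the class of connected graphs whose bonds have at most $b$ edges. It is closed under contraction, under taking connected subgraphs, and under gluing graphs at one vertex.

We use the following *lifting* fact. A walk in $G/F$ yields a walk in $G$ that is longer by at most $2w(F)$ and covers every contracted class visited. Its ends may be prescribed within the first and last classes. To see this, take a spanning tree of each visited class and use each tree edge once or twice, so as to correct the parities.

**Proposition 2.** *For all $\tau$ and $\xi>0$ there is a $b$ such that every connected graph $G$ of treewidth less than $\tau$ has an edge set $F$ with $w(F)\le\xi w(G)$ and $G/F\in\mathcal G_b$.*

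**Proof.** We first generate the cycle space by sets with little overlap; see [13] for related results on cycle bases.

By [21], there is a rooted binary tree whose leaves are the edges of $G$, with the following property. If $E_t$ is the set of edges below a node $t$, then at most $\tau$ vertices meet both $E_t$ and its complement. Call an edge set *even* if all its degrees are even, and let $Z_t$ be the binary vector space of even subsets of $E_t$. If $t$ has children $t',t''$, then $Q_t=Z_t/(Z_{t'}+Z_{t''})$ has dimension at most $\tau$. Indeed, the class of $z$ is determined by the odd vertices of $z\cap E_{t'}$.

Let $z_1,z_2,\dots$ be independent uniformly random even sets of $G$. Call $t$ *$j$-closed* if $z_j\cap E_t$ is even. This has probability at least $2^{-\tau}$, and conditionally on it $z_j\cap E_t$ is uniform in $Z_t$. For such $t$, let $z_{j,t}$ consist of the edges of $z_j$ whose lowest $j$-closed ancestor is $t$. This set is even and has the same class in $Q_t$ as $z_j\cap E_t$.

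Say that $t$ is *done at time $j$* if the sets $z_{i,t}$ with $i\le j$ span $Q_t$. By a union bound over hyperplanes, this fails with probability at most $2^\tau(1-2^{-\tau-1})^j$.

Let $F_1$ be the union of those $z_{j,t}$ for which $j>q$ and $t$ is not done at time $j-1$. The lowest $j$-closed ancestor of an edge depends only on $z_j$. Hence each edge lies in $F_1$ with probability at most
$$\sum_{j\ge q}2^\tau(1-2^{-\tau-1})^j,$$
which is at most $\xi/2$ for a bounded $q$. Fix an outcome in which $w(F_1)\le\xi w(G)/2$ and every node is eventually done. Call the sets $z_{j,t}$ with $j\le q$ *generators*. Together with even subsets of $F_1$, they span the cycle space.

Join two generators when they share an edge. The resulting graph has treewidth less than $q$: as the bag of a node, take for each $j\le q$ the generator of its lowest $j$-closed ancestor, counting the node itself.

Dvořák and Sereni [11, Theorem 28] proved the following. In a graph of bounded treewidth one can delete a random vertex set, containing each vertex with probability at most $1/a$, so that the rest has treedepth bounded in terms of $a$ and the treewidth. Take $a\ge 2q/\xi$. We can then delete generators whose union $F_2$ has length at most $\xi w(G)/2$, leaving a bounded treedepth $s$. Put $F=F_1\cup F_2$.

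The bonds of $G/F$ are the minimal nonempty edge sets outside $F$ that meet every surviving generator evenly. Such a set has at most $2^s$ edges, by an induction familiar from integer programming (compare [17]). With no generators, minimal sets are singletons. Otherwise a minimal set involves at most one component of the generator graph. Delete the root generator of that component. The set splits into minimal sets for the remaining generators, and one of these, or the union of two, meets the root generator evenly. □

Write $\operatorname{mst}(T)$ for the cost of a minimum spanning tree of $T\subseteq V$.

**Proposition 3.** *For all $h$ and $\eta\in(0,1)$ there is a $C$, and for every $\xi\in(0,1)$ there is then a $b$, with the following property. If $c$ is $h$-geometric and $T\subseteq V$, the points of $T$ can be placed at vertices of a connected graph $G$ so that*

- *$c\le d_G\le(1+\eta)c$ on $T$, and $w(G)\le C\operatorname{mst}(T)$;*
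- *$G/F\in\mathcal G_b$ for some $F$ with $w(F)\le\xi w(G)$.*

**Proof.** Merge points at distance zero. By Proposition 2, after halving $\xi$, it suffices to make the treewidth of $G/F$ bounded.

*Case 1: excluded minor.* By [8], the given graph has a subgraph of length at most $C(h,\eta)\operatorname{mst}(T)$ that preserves distances in $T$ within a factor $1+\eta$. By [9], for every $k$ its edges can be partitioned into $k$ classes so that contracting any one class leaves treewidth $O_h(k)$. Take $k\ge1/\xi$ and let $F$ be the shortest class.

*Case 2: doubling metrics.* We adapt the removal of dense regions from [4]. After squaring $h$, we may assume that $T$ itself has doubling constant $h$. By [15], some graph on $T$ of length $O_{h,\eta}(\operatorname{mst}(T))$ preserves distances within a factor $1+\eta/3$.

Order $T$ so that each point is farthest from its predecessors. Let $\sigma(v)$ be that distance, with $\sigma=\infty$ for the first point. The set $\{\sigma\ge\rho\}$ is $\rho$-separated, and every point is within $\rho$ of it. Put $a=18/\eta$, and call an edge $uv$ *tame* if $c_{uv}\le2a\min(\sigma(u),\sigma(v))$.

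Any two points $u,v$ at distance $\ell$ are joined by a path of tame edges of length at most $(1+\eta/3)\ell$. To obtain it, join their nearest points $u',v'$ in $\{\sigma\ge\ell/a\}$ directly, and treat the pairs $u,u'$ and $v,v'$ by induction. Replace every edge of our graph by such a path.

We now remove parts of the graph in rounds. The current graph always has tame edges and at most one vertex at each point. For a large constant $\Lambda$, call a ball of radius $\rho$ *heavy* if the current edges inside it have total length greater than $\Lambda\rho$. Let $\rho$ be the least power of two for which some ball $B(x,\rho)$ is heavy, with $\rho=\infty$ if there is none. Then:

(∗) For every point $y$ and every power of two $\rho'\le\rho$, some ball around $y$ with radius in $[\rho',2\rho']$ has at most $q=h^3\Lambda+O_{h,\eta}(1)$ vertices with neighbours outside it.

Indeed, the edges of length at most $\rho'/4$ that meet $B(y,2\rho')$ lie in $h^3$ balls of radius $\rho'/2$, none of them heavy. A random radius therefore cuts at most $h^3\Lambda$ of them on average. The ends of longer edges have $\sigma\ge\rho'/(8a)$, and $B(y,2\rho')$ has only $O_{h,\eta}(1)$ such points.

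If $\rho=\infty$, the current graph is the last part. Otherwise, the next part is the subgraph induced by the ball that (∗) gives for $x$ and $\rho$. Delete its edges and its non-boundary vertices.

For every $j$, the boundary vertices have a spanning tree of length at most $4\rho(h^j+q2^{-j})$. Choosing $j$ and then $\Lambda$ large makes this at most $\xi\Lambda\rho/4$. Add this tree to the current graph as tame paths, creating a new vertex wherever a required point has none.

Each round adds at most $\xi/2$ times the length it deletes, so the process ends. Let $G$ consist of all vertices and edges that ever appeared, and let $F$ be the added edges. The bounds on distances and lengths hold.

Each part has bounded treewidth. To see this, take any set $S$ of at least $2h^2$ of its vertices. Let $\rho'$ be the least power of two for which some ball $B(y,\rho')$ contains more than $|S|/(2h^2)$ of them. Then $\rho'\le\rho$, and $B(y,2\rho')$ contains at most half of $S$. By (∗), deleting $q$ vertices leaves at most a fraction $1-1/(2h^2)$ of $S$ in each component. The standard recursive construction from such separators [22] gives treewidth $O(qh^2)$.

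Finally, induct backwards over the rounds. Once its boundary tree is contracted, a part meets all later parts in at most one vertex. Identifying its boundary raises its treewidth by at most one, and further contractions do not raise it. Thus $G/F$ has bounded treewidth. □

## 4. Lower bound certificates

### 4.1. Tight spans and prize-collecting instances

LP flows may pass through points outside the graph of Proposition 3. We accommodate them in the *tight span* $\widehat G$, a metric space containing $(V(G),d_G)$. We use two standard facts [18, Section 3].

First, $\widehat G$ is *injective*: every 1-Lipschitz map into it from a subset of a metric space extends to the whole space. Second, with $x,y$ ranging over vertices,
$$d(u,v)=\max_x|d(u,x)-d(v,x)|=\max_{x,y}\big(d(x,y)-d(x,u)-d(v,y)\big).$$
We also use the following properties. The first two are consequences of these formulas.

- **(T1)** $\widehat G$ has diameter at most $w(G)$. Its $\tau w(G)$-separated subsets have size bounded in terms of $\tau$, because distances to a bounded net of vertices locate a point approximately.
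- **(T2)** If a 1-Lipschitz map on $\widehat G$ shortens distances between vertices by at most $\kappa$, it shortens all distances by at most $\kappa$. In particular, $\widehat G$ embeds isometrically in every injective space containing $V(G)$.
- **(T3)** Gluing two injective spaces at a point gives an injective space.

For (T3), recall that a geodesic space is injective exactly when pairwise intersecting closed balls have a common point [18, Section 2]. Either all the balls contain the gluing point, or one of them misses it. In the latter case their traces on that ball's side are pairwise intersecting balls.

An *instance* on a finite metric space $(X,d)$ consists of items and scenarios. Item $i$ has a location $x_i$ and a mass $m_i$, and $M$ denotes the total mass. A *scenario* $\theta$ asks for at most $K$ walks. For each walk $s$ it prescribes two ends and a rate $\alpha_s\in[0,1]$. For each item it prescribes a penalty $g_i(J)\in[0,m_i]$, nonincreasing in the set $J$ of walks that visit $x_i$.

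For a metric $d'$ on $X$ and a vector $\lambda\ge0$, put
$$\operatorname{val}_\theta(d',\lambda)=\min_{\omega}\Big\{\sum_s\alpha_s\,d'(\omega_s)+\sum_i\lambda_i\,g_i(\{s:x_i\in\omega_s\})\Big\},$$
where $\omega$ ranges over systems of walks with the prescribed ends. This function is monotone, homogeneous and superadditive in $(d',\lambda)$. Write $\operatorname{val}_\theta$ for $\operatorname{val}_\theta(d,\mathbf 1)$, which is at most $K\operatorname{diam}(X)+M$.

An *$r$-certificate* is a finite family of *terms* $(d_j,\lambda_j)$ such that
$$\sum_jd_j\le d,\qquad \sum_j\lambda_j\le\mathbf 1,$$
and every $\lambda_j$ has at most $r$ nonzero entries. Its *value* in $\theta$ is $\sum_j\operatorname{val}_\theta(d_j,\lambda_j)$. Its *error* is $\operatorname{val}_\theta$ minus this value. A certificate can be pulled back along a 1-Lipschitz map that respects locations and ends, and its value does not decrease.

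An *instance on $G$* has $V(G)\subseteq X\subseteq\widehat G$ and all items at vertices. A class of connected graphs is *certifiable* if for all $K,N,\varepsilon$ there is an $r$ with the following property. Every instance on a graph $G$ of the class, with at most $N$ scenarios, has an $r$-certificate whose error is at most $\varepsilon(w(G)+M)$ in every scenario.

**Theorem 2.** *Every class $\mathcal G_b$ is certifiable.*

The rest of this section proves Theorem 2.

### 4.2. Sampling and assemblies

**Proposition 4.** *Suppose an instance has $N$ scenarios, each with $\operatorname{val}_\theta\le S$, and an $r$-certificate with values $\Phi_\theta$. For every $t$ there is a random pair $(d',\lambda')$ such that*

- *$\lambda'$ has at most $tr$ nonzero entries, and $\sum_i\lambda'_im_i\le2M$;*
- *$\mathbb E\,d'\le d$ and $\mathbb E\,\lambda'\le\mathbf 1$;*
- *$\mathbb E\max_\theta(\Phi_\theta-\operatorname{val}_\theta(d',\lambda'))^+\le N^2S/\sqrt t$.*

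**Proof.** Choose probabilities $p_j$ with
$$p_j\ \ge\ \frac{\sum_i\lambda_{j,i}m_i}{2M}+\frac{\sum_\theta\operatorname{val}_\theta(d_j,\lambda_j)}{2NS},$$
reading $0/0$ as $0$. The right sides sum to at most one. Draw $t$ terms independently and average the pairs $(d_j,\lambda_j)/p_j$. The first two claims follow.

By superadditivity, $\operatorname{val}_\theta(d',\lambda')$ is at least an average of $t$ independent variables in $[0,2NS]$ with mean $\Phi_\theta$. That average has standard deviation at most $NS/\sqrt t$. Now sum over $\theta$. □

An *assembly* is a disjoint union of finite metric spaces, its *pieces*, connected by *links* of length zero between different pieces. It carries the shortest-path metric. Its *portals* are the ends of links and the prescribed ends of walks. When its steps are expanded into shortest routes, a walk consists of links and *legs*, a leg being a walk between portals inside one piece.

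View the legs and links of a walk as a multigraph on the portals. Three legs with the same ends can be concatenated into one, and so can two closed legs at one portal. Three uses of a link can be reduced to one. These operations preserve connectivity and degree parities, so an Euler trail remains. They also preserve the length and the points visited in every piece.

We may therefore assume that all multiplicities are at most two. The resulting $K$ multigraphs form a *pattern* $\pi$. With $p$ portals there are at most $3^{Kp^2}$ patterns, each with at most $2Kp^2$ legs.

A pair $(\theta,\pi)$ defines a scenario in every piece $a$. Its walks are the legs in $a$, and each leg counts, for rates and penalties, as the original walk it belongs to. For any metrics on the pieces and any $\lambda$,
$$\operatorname{val}_\theta=\min_\pi\sum_a\operatorname{val}_{a,\theta,\pi}. \tag{3}$$

**Proposition 5.** *Let an assembly have at most $p$ portals and $p$ pieces, each of diameter at most $W$. Suppose each piece $a$ has an $r$-certificate with errors $e_a(\theta,\pi)$. Then the assembly has an $r'$-certificate with error at most*
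$$\max_\pi\sum_ae_a(\theta,\pi)+\varepsilon(W+M),$$
*where $r'$ depends only on $r,p,K,N,\varepsilon$.*

**Proof.** Apply Proposition 4 in each piece with $t$ large, and assemble the sampled metrics into a metric $d'$. Measuring $d$-shortest routes in $d'$ shows that $\mathbb E\,d'\le d$. Take as terms the outcomes multiplied by their probabilities, and apply (3). □

A piece without items has the exact certificate $(d,0)$. A one-point piece has an exact 1-certificate, with one term per item.

### 4.3. Cut vertices

By (T2) and (T3), an instance on $G$ lies in the space obtained by gluing the tight spans of its blocks at the cut vertices. Let $Q$ be a vertex or a connected union of blocks, and let $\operatorname{pr}_Q$ be the nearest-point map onto the corresponding part of this space. For edge-disjoint $Q$, the metrics $d\circ\operatorname{pr}_Q$ sum to at most $d$. We read certificates for $Q$ on the whole space through $\operatorname{pr}_Q$.

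We need a substitution rule. Suppose that a part $R$ hangs from the rest of $G$ at a vertex $u$, and that $\operatorname{pr}_R$ sends all prescribed ends to $u$. Take a certificate for $R$ for the scenarios $(\theta,J)$, in which only the walks of $J$ are present and all are closed at $u$. Let $Q$ lie outside $R$.

To *give a share $s$ of $R$ to $Q$*, turn each term $(d_j,\lambda_j)$ into an item of $Q$ located at $\operatorname{pr}_Q(u)$. Its mass is $s\sum_i\lambda_{j,i}m_i$, and its penalty is
$$J\mapsto s\operatorname{val}_{\theta,J}(d_j,\lambda_j).$$
A term for $Q$ is *expanded* by replacing each such item by the corresponding multiple of $(d_j,\lambda_j)$. Support bounds multiply. The value does not decrease, because a walk that visits an item of $R$ projects to a walk through $\operatorname{pr}_Q(u)$.

Substitution can be nested only boundedly often, while the block tree may be arbitrarily deep. The next proposition overcomes this.

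**Proposition 6.** *Let $\mathcal C$ be certifiable. For all $K,N,\varepsilon$ there is an $r$ with the following property. If all blocks of $G$ are in $\mathcal C$, and all walks are closed at one vertex $o$, then there is an $r$-certificate with error at most $\varepsilon(w(G)+M)$.*

**Proof.** Put $W=w(G)$. It suffices to obtain error $O(K\varepsilon)(W+M)$ for $\varepsilon<1$.

Root the block tree at $o$. Each block has a *top* vertex, and we call its other vertices *lower*. Let $G_x$ consist of $x$ and all blocks below $x$, and let $M_x$ be its mass. Suppressing $\theta$, let $\operatorname{opt}_x(J)$ be the value of $G_x$ when the walks of $J$ are closed at $x$.

Let $B$ be a block with top $v$. For a system $\omega$ of walks in $B$, indexed by $J$ and closed at $v$, let $J_x$ be the set of those that visit $x$. Let $\operatorname{cost}(\omega)=\sum_s\alpha_sd(\omega_s)$. Define
$$\delta_x=\operatorname{opt}_x(J_x)-\operatorname{opt}_x(J),\qquad \bar\delta_x=\delta_x+\varepsilon M_x\mathbf 1[J_x\ne J],$$
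$$t_B(J)=\min_\omega\Big\{\operatorname{cost}(\omega)+\sum_{x\in B-v}\delta_x\Big\}.$$
Then $0\le\delta_x\le M_x\mathbf 1[J_x\neq J]$ and $t_B(J)\le2Kw(B)$. Moreover,
$$\operatorname{opt}_v(J)=\sum_{i:\,x_i=v}g_i(J)+\sum_{B\text{ with top }v}\Big(t_B(J)+\sum_{x\in B-v}\operatorname{opt}_x(J)\Big). \tag{4}$$

*Step 1: a block needs only a limited amount of mass.* Put $\Lambda=3K/\varepsilon^2$. Call $\mu\in[0,1]^{B-v}$ admissible if $\sum_x\mu_xM_x\le\Lambda w(B)$. We claim that some admissible $\mu$ satisfies
$$\min_\omega\Big\{\operatorname{cost}(\omega)+\sum_x\mu_x\bar\delta_x\Big\}\ge t_B(J)-4K\varepsilon w(B). \tag{5}$$

Let $y\le2Kw(B)$ be the maximum of the left side over admissible $\mu$. By the minimax theorem, some random $\omega$ has expected objective at most $y$ for every admissible $\mu$. Let $Z$ be the set of $x$ with $\Pr[J_x\ne J]>\varepsilon$. The indicator of $Z$ is admissible. Otherwise an admissible multiple of it would give an expectation of at least $\varepsilon^2\Lambda w(B)>y$.

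In the metric of $B$, take a spanning tree of $V(B)\setminus Z$, rooted at $v$, of length at most $2w(B)$. Working downwards, attach each vertex of this tree to the walks that miss it by doubling its parent edge. The expected extra cost is at most $4K\varepsilon w(B)$. Now $\delta_x=0$ outside $Z$, and $\delta_x$ has not increased on $Z$. Hence $t_B(J)\le y+4K\varepsilon w(B)$, which proves the claim.

Take the coordinatewise maximum of these vectors over all $(\theta,J)$. Then (5) holds for all $(\theta,J)$, and $\Lambda$ is replaced by $\Lambda'=N2^K\Lambda$. Define heights by $a(o)=0$ and $a(x)=a(v)+\mu_x$ for $x\in B-v$. They satisfy
$$\sum_im_i\,a(x_i)=\sum_x\mu_xM_x\le\Lambda'W. \tag{6}$$

*Step 2: a recursion of bounded depth.* To process $G_v$, call $x\in G_v$ *near* if $a(x)-a(v)\le\varepsilon^2/2$. The *layer* consists of the blocks of $G_v$ whose top is near. The *children* are the parts $G_x$ for the non-near vertices $x$ of the layer, together with the individual items at near vertices. They partition the items of $G_v$.

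Start with $G_o$ and recurse on the children $G_x$. A single item has an exact certificate. At depth $\nu=\lceil2\Lambda'/\varepsilon^3\rceil$ use the empty certificate. Heights grow by more than $\varepsilon^2/2$ per level, so by (6) the parts at that depth have total mass at most $\varepsilon W$.

We construct certificates whose values satisfy
$$\Phi_R(J)\ \ge\ b_R(J):=\operatorname{opt}_R(J)-\varepsilon|J|M_R-e_R . \tag{7}$$
Here $e_R=0$ for a single item and $e_R=M_R$ for a part at depth $\nu$. For $J'\subseteq J$, inequality (7) implies
$$\Phi_R(J')\ge b_R(J)+\operatorname{opt}_R(J')-\operatorname{opt}_R(J)+\varepsilon M_R\mathbf 1[J'\ne J]. \tag{8}$$

*Step 3: one layer.* For each lower vertex $x$ of each layer block $B$, give shares as follows.

- If $x$ is not near, give share $1-\varepsilon$ of $G_x$ to $B$.
- If $x$ is near, give share $2\mu_x/\varepsilon$ of every child inside $G_x$ to $B$.

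The shares of the second kind total at most $\varepsilon$ for each child, so no child gives away more than one.

By (8), the penalties of the new items at $x$ exceed the share-weighted sum of the $b_R(J)$ by at least $(1-\varepsilon)\bar\delta_x$ in the first case. In the second case the excess is at least $2\mu_xM_x\mathbf 1[J_x\ne J]\ge\mu_x\bar\delta_x$. By (5), the instance on $B$ therefore has value at least
$$\sum_R(\text{share of }R\text{ in }B)\,b_R(J)+t_B(J)-6K\varepsilon w(B).$$

Certify each layer block with accuracy $\varepsilon/\nu$, expand its terms, and add the unused shares of the children's certificates. By (4),
$$\sum_R\operatorname{opt}_R(J)+\sum_Bt_B(J)=\operatorname{opt}_v(J).$$
Hence (7) holds for $G_v$ with
$$e_{G_v}=\sum_Re_R+(6K+1)\varepsilon\,w(\text{layer})+\varepsilon M_v/\nu .$$

The layers are edge-disjoint, so the final error is at most $(6K+2)\varepsilon W+(K+1)\varepsilon M$. There are only $\nu$ levels of substitution, so supports are bounded. □

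**Proposition 7.** *If $\mathcal C$ is certifiable, so is the class of connected graphs whose blocks are in $\mathcal C$.*

**Proof.** Put $S=w(G)+M$. For each prescribed end, mark a block whose tight span contains it. At most $p=2KN$ blocks are marked. Let the *core* be the smallest connected union of blocks containing them.

The rest of $G$ hangs from vertices of the core. Certify these hanging parts by Proposition 6 and give them to the core with share one. This lowers the optimal values by at most $\varepsilon S$ and does not increase the mass. It remains to certify the core. Assign each item to one block containing its location.

The block tree of the core has at most $p$ leaves. For any $\delta>0$, greedy cutting therefore turns it into an assembly with $O(p+1/\delta)$ pieces and portals, in which every piece is a single block or a *chain*. A chain consists of unmarked blocks in series, is linked only at its two ends, and has length plus mass at most $\delta S$.

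Certify single blocks directly. For a chain, project its scenarios onto each of its blocks, certify the blocks, and take the union of these certificates. All block errors together are at most $\varepsilon S$.

Fix a pattern. Call a chain *good* if every walk that has a leg in it also has a leg from one end to the other. In a good chain, optimal block solutions can be spliced together, with closed legs inserted into a traversing leg of the same walk. A good chain therefore causes no further error.

Any other chain has error at most its optimal value, which is at most $2K\delta S$. A single walk enters without traversing at most $p$ chains, since the far sides of those chains are disjoint and each contains a marked block. The further error is thus at most $2K^2p\,\delta S$. Choose $\delta$ small and apply Proposition 5. □

### 4.4. Localization

**Proposition 8.** *For all $\varepsilon,\Delta\in(0,1)$ there is a $p$ with the following property. Let $w(G)\le1$, and let $X$ be finite with $V(G)\subseteq X\subseteq\widehat G$. For each vertex $z$, let $Y_z$ be an injective space that contains isometrically the vertices within $\Delta$ of $z$. Then there are a random assembly $Y$, with at most $p$ pieces and portals, and a map $\varphi:X\to Y$ such that:*

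- *(a) all pieces but one are subsets of spaces $Y_z$, and every vertex is mapped to its own copy in one of these;*
- *(b) $\mathbb E\,d_Y(\varphi x,\varphi y)\le(1+\varepsilon)d(x,y)$;*
- *(c) $d(x,y)\le(1+\varepsilon)d_Y(\varphi x,\varphi y)+\varepsilon$, and the additive term can be omitted when $x,y$ are vertices.*

**Proof.** Choose $q\le1+4/\Delta$ vertices $z_1,\dots,z_q$ so that every vertex is within $\Delta/2$ of one of them. Put
$$\delta=\frac{\varepsilon\Delta}{6q},\qquad\delta'=\frac{\varepsilon\delta}{8},\qquad\tau=\frac{\varepsilon\delta'}{12q}.$$

Draw $\rho$ uniformly from $[\Delta/2,\Delta]$. Label $x\in X$ with the first $a$ such that $d(x,z_a)\le\rho$, or with $0$ if there is none. Let $\tilde d$ be $d$ increased by $\delta$ between points with different labels. Two labels differ with probability at most $2q\,d(x,y)/\Delta$, so $\mathbb E\,\tilde d\le(1+\varepsilon/3)d$.

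Let $T_a$ be the set of vertices with label $a$, ignoring empty sets. Extend the inclusion of $T_a$ to a 1-Lipschitz map $\varphi_a:(X,\tilde d)\to Y_{z_a}$. Draw $\rho'$ uniformly from $[0,\delta']$, and let
$$Z_a=\{x:\tilde d(x,T_a)\le\rho'\}.$$
All points of $Z_a$ have label $a$.

The *outer* piece is $(X,\tilde d)$, and the *inner* pieces are the sets $\varphi_a(X)$. For each $x$ in a maximal $\tau$-separated subset of $Z_a$, link $x$ to $\varphi_a(x)$. By (T1), the number of links is bounded. Let $\varphi=\varphi_a$ on $Z_a$, and map all other points to their outer copies. This gives (a).

Every $\varphi(x)$ is within $2\tau$ of the outer copy of $x$. Hence $d_Y(\varphi x,\varphi y)\le\tilde d(x,y)+4\tau$. The last term is needed only if some $Z_a$ contains exactly one of $x,y$. Given $\rho$, this has probability at most $q\,\tilde d(x,y)/\delta'$. This gives (b).

For (c), take a shortest route from $\varphi x$ to $\varphi y$. Since $\varphi_a$ is 1-Lipschitz, we may assume that consecutive inner portions lie in different pieces. If there are $t$ inner portions, the route then has length $L\ge(t-1)\delta$.

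An inner portion runs from $\varphi_a(u)$ to $\varphi_a(u')$ for some $u,u'\in Z_a$, so it has length at least $\tilde d(u,u')-4\delta'$. Thus $d(x,y)\le L+4\delta't$. For $t\ge2$ this is at most $(1+\varepsilon)L$, and for $t\le1$ it is at most $L+\varepsilon$. If $t\le1$ and $x,y$ are vertices, the route stays in one inner piece and $L\ge d(x,y)$. □

**Proposition 9.** *Let a connected graph $G$ arise from a graph $G_0$ by identifications within a set $P$ of at most $p$ vertices, and let $\Delta>0$. There is an edge set $F$, with $w(F)\le10p\Delta$, such that every ball of radius $\Delta$ in $G/F$ lies isometrically in a subgraph $H$ of the following form. The graph $H$ consists of at most $p$ connected subgraphs of $G_0/F$ glued at one vertex, its hub, and no other vertex of $H$ comes from $P$.*

**Proof.** Call a vertex of $G_0/F$ *special* if it comes from $P$. While two special vertices are within $10\Delta$ of each other, add a shortest path between them to $F$. This happens fewer than $p$ times.

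Let $H$ be a union of shortest paths between all pairs of vertices in the ball. Its vertices are within $2\Delta$ of the centre, and its edges have length at most $2\Delta$. If no vertex of $H$ comes from $P$, then $H$ is a subgraph of $G_0/F$.

Otherwise, view the edges of $H$ in $G_0/F$. Each of their ends is within $4\Delta$ of a special vertex. That special vertex is unique, and it is the same for the two ends of an edge. So each component formed by these edges contains at most one special vertex. In $H$ the components meet only at special vertices. Since $H$ is connected, they all meet at one hub. □

**Proof of Theorem 2.** A single edge is certifiable by Proposition 5: link $X$, without items, to two one-point pieces that carry the items. By Proposition 7, the class $\mathcal G_1$ of trees is certifiable.

We proceed by induction on $b$. By Proposition 7, we may assume that $G\in\mathcal G_b$ is a block with at least two edges. Scale lengths, masses and penalties so that $w(G)=1$.

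Let $D$ be a largest bond, with sides $A$ and $B$. Every bond $D'$ of a component of $G-D$ is smaller than $D$. This is a case of a lemma of Seymour (see [10]), and we include the argument. Say $D'$ splits $A$ into $A_1$ and $A_2$.

- If both sets have neighbours in $B$, the edges leaving $A_1$ form a bond larger than $D'$.
- If $A_2$ has none, Menger's theorem gives two $A_2$–$B$ paths with disjoint interiors in $A_1$. Extend these interiors to a partition of $A_1$ into connected sets $A',A''$. The edges leaving $A_2\cup A'$ and those leaving $A_2\cup A''$ form two bonds of total size greater than $|D|+|D'|$.

In both cases $|D'|<|D|$.

Let $G_0$ be the disjoint union of $G-D$ and the single edges of $D$. Its components are in $\mathcal G_{b-1}$. Apply Proposition 9 with $p=4b$ and $\Delta=\varepsilon/(40b)$. Then $w(F)\le\varepsilon$, and the ball around each vertex $z$ of $G/F$ lies isometrically in a graph $H_z\in\mathcal G_{b-1}$.

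Extend the quotient map to a 1-Lipschitz map $\psi:\widehat G\to\widehat{G/F}$. By (T2) it shortens distances by at most $\varepsilon$. Apply Proposition 8 to $G/F$ and $\psi(X)$, with $Y_z=\widehat{H_z}$. Add the vertices of $H_z$ to the corresponding pieces, and move items and ends along $\varphi\psi$.

Shortcut optimal walks in $Y$ to their ends and item locations. Property (c) and lifting then give
$$\operatorname{val}_\theta(G)\le(1+\varepsilon)\operatorname{val}_\theta(Y)+6K\varepsilon .$$

The outer piece has no items, and the inner pieces are certifiable by induction. By Proposition 5, every outcome $Y$ has a certificate with bounded support and error at most $\varepsilon(1+M)$. Pull these certificates back to $X$, multiply them by their probabilities, and divide by $1+\varepsilon$. By (b) the result is a certificate, and its error is $O(K\varepsilon)(1+M)$. □

## 5. Linear Programming relaxation bounds

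Latency multiplies lengths by waiting weights, whereas certificates handle only linear objectives. We bridge this by cutting the instance into pieces of small weight and sampling them independently. In this section, $O(\cdot)$ hides absolute constants.

### 5.1. An additive bound

**Proposition 10.** *For every $\eta\in(0,1/10]$ there is a $\xi>0$, and for every $b$ there is then an $r$, with the following property. Let $w(G)=1$, $w(F)\le\xi$ and $G/F\in\mathcal G_b$. Map $V$ into $\widehat G$, with the depot and all customers of positive weight at vertices, and let $d$ be the induced costs. Let $\sum_km_k=1$ and $f\in\mathcal R_r$. Then some order of these customers has $d$-latency at most*
$$(1+O(\eta))\sum_km_k\,d\cdot f^k+O(\eta).$$

**Proof.** Put $\gamma=\eta^2$, $K=\lceil2/\gamma\rceil$ and $\xi=\eta/K$. The items are the customers of positive weight.

*Step 1: pieces of small weight.* Process a depth-first search tree of $G/F$ from the leaves upwards. When the remaining weight in the subtree of a vertex $v$ exceeds $\gamma$, remove that subtree. Put $v$, and the ends of the at most $b$ edges leaving its subtree, into a set $P_0$.

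Then $|P_0|\le(2b+1)/\gamma$. No edge joins the subtrees of two siblings, so every component of $G/F-P_0$ has weight at most $\gamma$. Collect the components into at most $1+1/\gamma$ groups of weight at most $2\gamma$.

Form $G_0$ by giving each group its own copy of $P_0$, with the edges inside $P_0$ assigned to one group. Apply Proposition 9, with $\Delta$ so small that the newly contracted edges have length at most $\eta/K$. Call the contracted graph $G'$, and map $V$ into $\widehat{G'}$ by extending the quotient map.

Each $\Delta$-ball of $G'$ lies isometrically in a union of boundedly many graphs of $\mathcal G_b$ glued at a hub. Each of them has weight at most $2\gamma$ outside the hub. Let $Y_z$ be the union of their tight spans, glued at the hub. It is injective by (T3).

Apply Proposition 8 with accuracy $\eta$. Split each inner piece at its hub, making the hub a one-point piece and adding the graph vertices to the other pieces. We obtain a random assembly $Y$ and a map $\varphi:V\to Y$ with
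$$\mathbb E\,d_Y(\varphi i,\varphi j)\le(1+\eta)d_{ij}.$$
It has boundedly many pieces and portals, and every piece is a single point or has weight at most $2\gamma$. Declare $\varphi(0)$ a portal.

*Step 2: sampling.* Consider a walk from $\varphi(0)$ divided into $K$ consecutive *stages*, each ending at a portal. For piece $a$, let $L_{sa}$ be the length of stage $s$ in $a$. For $0\le s\le K$, let $u_{sa}$ be the weight in $a$ not visited by the first $s$ stages. These numbers form a vector $v_a\in\mathbb R^{2K+1}$. We drop the index $a$ for sums over pieces.

For a fixed pattern and $z\in[0,1]^{2K+1}$, minimizing $z\cdot v_a/(K+1)$ is a scenario in piece $a$. Take all stage ends, all patterns, and all $z$ in a fine grid. Apply Theorem 2, or the exact certificates noted after Proposition 5. Then apply Proposition 4 independently in the pieces.

The samples $(d'_a,\lambda'_a)$ have bounded total support, and this bound defines $r$. Let $v'_a$ denote the vector of a solution measured with $d'_a$ and the weights $\lambda'_km_k$. We obtain random errors $e_a\ge0$, whose sum $e$ satisfies $\mathbb E\,e\le\eta^2$, such that
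$$z\cdot v'_a\ \ge\ \min z\cdot v_a-e_a \tag{9}$$
for every solution. The minimum is over solutions with the same pattern.

Inequality (9) extends from the grid to all $z\in[0,1]^{2K+1}$ by rounding $z$ down. The loss is absorbed in $e_a$, because a shortest leg through any given customers has true length at most $4$.

*Step 3: an $r$-customer inequality.* For each arc $(i,j)$, fix a $d_Y$-shortest route from $\varphi i$ to $\varphi j$. Let $c_a(i,j)$ be the $d'_a$-length of its portion in piece $a$. For a sampled customer $k$ in piece $a(k)$, put
$$\kappa^k=\lambda'_km_k\sum_{a\ne a(k)}c_a .$$
Let $\Phi$ be the right side of (1) for these costs. Given $Y$, the factor $\lambda'_k$ is independent of the sum. Hence (1) yields
$$\mathbb E\,\Phi\le(1+\eta)\sum_km_k\,d\cdot f^k. \tag{10}$$

The minimum in (1) is attained by a walk that serves the sampled customers in some order. Replace its arcs by the fixed routes and cut it at the links. Let $\ell_t$ be the sampled length of the $t$th portion, and let $y_t\le2$ be the sampled weight not yet served when that portion starts.

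Customers in other pieces wait throughout the portion. If $\ell_t>0$, its own piece has sampled weight at most $4\gamma$. Therefore
$$\Phi\ge\sum_t\ell_t\,(y_t-4\gamma)^+ .$$

Keep the portions with $y_t>\eta$. They are legs between portals, since the last portion either has $y_t\le4\gamma$ or lies in a one-point piece. Let stage $s$ consist of the kept legs with $\lceil y_t/\gamma\rceil=K+1-s$. Each leg of stage $s$ has $u'_{s-1}\le y_t+\gamma$. It follows that
$$(1-5\eta)\sum_sL'_su'_{s-1}\le\Phi,\qquad\sum_sL'_s\le\frac{2\Phi}{\eta},\qquad u'_K\le\eta. \tag{11}$$

*Step 4: rounding.* Keep the pattern of these stages. By (9) and the minimax theorem, each piece has a random solution whose true vector satisfies
$$\|(\mathbb E\,v_a-v'_a)^+\|_1\le e_a .$$
Choose these solutions independently. Together they form $K$ consecutive stages in $Y$.

Within one piece we have $L_{sa}u_{s-1,a}\le2\gamma L_{sa}$. By independence,
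$$\mathbb E[L_su_{s-1}]\le\mathbb E L_s\,(\mathbb E u_{s-1}+2\gamma).$$
Since $u_s\le1$, some choice therefore satisfies
$$\sum_sL_su_{s-1}+2u_K\ \le\ \sum_sL'_s\,(u'_{s-1}+e+2\gamma)+4e+2\eta .$$
If $\Phi\le2$, then by (11) the right side is at most $\Phi+O(\eta+e/\eta)$.

Shortcut this walk to the depot and the customers of positive weight. Transfer it to $G'$ by Proposition 8(c), and lift it to $G$ one stage at a time. Each lift adds at most $4\eta/K$. A customer first met in stage $s$ is then reached by time $(1+\eta)(L_1+\dots+L_s)+4\eta$. After stage $K$, a tour around a spanning tree serves the remaining customers within $2$ further units of time.

The optimal latency is thus at most $(1+\eta)\Phi+O(\eta+e/\eta)$. This also holds when $\Phi>2$, by the tree tour alone. Take expectations and use (10). □

### 5.2. Proof of Theorem 1

By continuity we may assume that all weights are positive. Let $r\ge2$ and put $\ell_k=c\cdot f^k$. We first show that
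$$\operatorname{mst}\big(\{0\}\cup\{k:\ell_k\le t\}\big)\le4t. \tag{12}$$

Let $S=\{k:\ell_k\le t\}$. Proposition 1, applied to pairs, gives numbers with $x_{jk}+x_{kj}=1$ such that $f^k$ dominates a flow of value $x_{jk}$ from $0$ to $j$. We may set $x_{jj}=1/2$. The matrix $(x_{jk}-1/2)$ is skew-symmetric. So some probability vector $q$ on $S$ satisfies $\sum_kq_kx_{jk}\ge1/2$ for all $j\in S$.

The vector $2\sum_kq_kf^k$ has cost at most $2t$, and has capacity at least $1$ on every cut separating the depot from a member of $S$. In a metric, a minimum spanning tree on the terminals costs at most twice any such vector [14]. This proves (12).

Fix a small $\eta$. Take $C\ge1$ from Proposition 3, and put $\Lambda=e^{1/\eta^2}$ and $\eta'=\eta/(C\Lambda)$. Take $\xi$ from Proposition 10 for $\eta'$, then $b$ from Proposition 3, and finally $r$ from Proposition 10.

Customers with $\ell_k=0$ are at distance zero from the depot and are served first. For the others, draw $\zeta$ uniformly from $[0,1)$ and put
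$$T_i=\Lambda^{i+\zeta},\qquad V_i=\{k:T_i<\ell_k\le T_{i+1}\}\qquad(i\in\mathbb Z).$$

For each nonempty $V_i$, apply Proposition 3 to $V_i\cup\{0\}$. By (12), the resulting graph has $w(G)\le4C\Lambda T_i$. By injectivity, the placement of these points extends to a map $V\to\widehat G$ with $d\le(1+\eta)c$. After scaling, Proposition 10 gives an order of $V_i$, starting from the depot, with $c$-latency at most
$$(1+O(\eta))\sum_{k\in V_i}m_k\ell_k+O(\eta')\,C\Lambda T_i\sum_{k\in V_i}m_k\ \le\ (1+O(\eta))\sum_{k\in V_i}m_k\ell_k .$$

Follow this order up to the last point reached by time $T_{i+1}/\eta$. Then traverse the spanning tree from (12), serving the rest of $V_i$ and returning to the depot, in time at most $8T_{i+1}$. Arrival times grow by a factor of at most $1+8\eta$, and the resulting closed walk has length $O(T_{i+1}/\eta)$.

Concatenate these walks in increasing order of $i$ and shortcut them to a TDP path. Earlier walks delay a customer $k\in V_i$ by $O(T_i/\eta)$. Over the choice of $\zeta$, the mean of this $T_i$ is at most $\ell_k/\ln\Lambda=\eta^2\ell_k$. The expected latency is therefore at most $(1+O(\eta))\sum_km_k\ell_k$. Taking $\eta$ to be a small multiple of $\varepsilon$ completes the proof. □

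## 6. Conclusions and future work

For doubling and minor-free metrics, inequalities on boundedly many customers bring the formulation of [19] within any prescribed factor $1+\varepsilon$ of the optimum. The geometry is used only in the analysis. Unless P = NP, no fixed $r$ is exact on trees [23], and the theorem does not extend to all metrics [5].

The value of $r$ from our proof is far too large for computation, and we do not claim that the inequalities used define facets. It would be useful to know whether $r$ can be polynomial in $1/\varepsilon$, and how strong $\mathcal R_3$ and $\mathcal R_4$ are within Branch and Cut. Our arguments use symmetry throughout, so directed planar networks also remain open.
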